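# Beyond Adaptive Regret: Learning to Commit at the Optimal Rate against Any No-Regret Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who does not know a follower's payoffs must learn its optimal commitment from repeated play. Existing polynomial rates for general games require the follower to have low regret on every time interval, or to use a particular update rule. Against an arbitrary no-regret follower, the best known bound for finding an $\epsilon$-optimal commitment is $\mathrm{poly}(1/\epsilon)^Q$ rounds. Here $Q$ is a number of best-response queries, which itself grows with $1/\epsilon$.

We show that, in almost every bimatrix game, $O(\epsilon^{-2})$ rounds suffice against every follower with $O(\sqrt t)$ regret. For nondegenerate games with $k$ nearly optimal vertex commitments, the complexity is $O(\epsilon^{-(k+1)})$, and this exponent is tight for every $k$. In almost every game, the leader also attains Stackelberg regret $O(\sqrt{T\,r(T)})$ without knowing the follower's payoffs or its regret rate $r$. When the optimal commitment is mixed, a fully informed leader cannot improve this rate. The guarantees start after a burn-in that is independent of $\epsilon$ but doubly exponential in the number of leader actions.

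## 1. Introduction

Prices, contracts and security policies are increasingly offered to agents that learn from experience. The party that sets them, the leader, would like to earn the value of its best commitment. If it knows the follower's payoffs, it can approach this value against any no-regret follower (Deng et al., 2019). Usually it does not know them and must infer them from the follower's behavior.

The standard approach holds a strategy fixed until the follower settles, and reads off a best response. This works when the follower forgets quickly, as formalized by adaptive regret (Brown et al., 2023) or adaptive calibration (Haghtalab et al., 2023). Ordinary no-regret learners need not forget. For example, a buyer who has bought at low prices can accept overpriced offers for a long time and still have no regret. Each new experiment must then outlast all earlier ones by a large factor, and $Q$ experiments cost $\mathrm{poly}(1/\epsilon)^Q$ rounds (Brown et al., 2023).

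We ask whether a polynomial rate is possible under the ordinary regret guarantee alone, and what its exponent is. We answer both questions for nondegenerate games with an algorithm called Multi-level Indifference Search (MIS). Table 1 compares the results.

**Table 1.** Guarantees for a leader facing a learning follower. The last row is specialized to $r(t)=O(\sqrt t)$.

| Reference | Follower's payoffs | Follower | Guarantee |
|---|---|---|---|
| Lin & Chen (2025) | known | any no-regret | regret $O(\sqrt{T r(T)})$ |
| Haghtalab et al. (2023) | unknown | adaptively calibrated, known rate | sublinear regret |
| Brown et al. (2023) | unknown | no adaptive regret | $\mathrm{poly}(Q/\epsilon)$ rounds |
| Ananthakrishnan et al. (2025) | unknown | mean-based | local optimum, exponential in $1/\epsilon$ |
| Brown et al. (2023) | unknown | any anytime no-regret | $\mathrm{poly}(1/\epsilon)^Q$ rounds |
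| **This work** (almost every game) | unknown | any anytime no-regret | $O(\epsilon^{-2})$ rounds, regret $O(T^{3/4})$ |

The contributions are as follows.

- We locate a point at which the follower is indifferent among several actions in a single run, without simulating a sequence of accurate queries (Theorem 4.5).
- We obtain regret $O(\sqrt{T r(T)})$ with no knowledge of the follower, and a matching lower bound for almost every game with a mixed optimum (Theorems 4.6 and 5.1).
- We determine the accuracy exponent. In the worst case, each additional nearly optimal commitment costs exactly one factor of $1/\epsilon$ (Theorems 4.7 and 5.2).

### 1.1 Related Works

**Learning to commit.** Letchford et al. (2009) and Peng et al. (2019) learn commitments from exact best responses. Their query counts depend on the bit length of the payoffs. Our bounds hold for real payoffs and do not involve a bit length.

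**No-regret followers.** For known payoffs, Deng et al. (2019) perturb the optimal commitment into the interior of a best-response region, and Lin & Chen (2025) identify the rate $\sqrt{Tr(T)}$. We use the same perturbation with a self-tuned size. For unknown payoffs, Brown et al. (2023) simulate queries with geometrically growing holding times. We use their device in our first phase, at coarse accuracy only. They also prove a lower bound that is exponential in the size of the game.

Y. Zhang et al. (2025) give an impossibility result for unrestricted no-regret followers and positive results for particular update rules. Like Brown et al., we assume a regret bound at every time. Ananthakrishnan et al. (2025) prove a worst-case lower bound exponential in $1/\epsilon$, in which the game may depend on $\epsilon$. Handina et al. (2026) and Su & Vlatakis-Gkaragkounis (2026) give recent accounts of this literature.

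**Learning payoffs online.** The closest technique is due to B. H. Zhang et al. (2025), who learn the utilities of no-regret agents by running a no-regret algorithm over payments. Our leader has no payments or signals. It runs gradient ascent over candidate payoffs, as in online inverse optimization (Bärmann et al., 2017). It chooses strategies that cancel the candidate's gain, as in approachability (Blackwell, 1956; Abernethy et al., 2011).

## 2. Problem Formulation

The leader has $m\ge2$ actions (rows) and the follower has $n\ge2$ actions (columns). Their payoff matrices are $A,B\in[0,1]^{m\times n}$, with columns $a_j$ and $b_j$. In round $t$, the leader plays $x_t\in\Delta_m$, the follower plays $y_t\in\Delta_n$, and the leader observes $y_t$. The leader knows $A$ but not $B$.

Let $\phi(x)=\max_j\langle x,b_j\rangle$ and $P_j=\{x\in\Delta_m:\langle x,b_j\rangle=\phi(x)\}$. The Stackelberg value and the leader's regret are

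$$V^*=\max_j\max_{x\in P_j}\langle x,a_j\rangle,\qquad \mathrm{Reg}_T=TV^*-\sum_{t=1}^T\langle x_t,Ay_t\rangle .$$

A commitment $x$ is *$\epsilon$-optimal* if $\langle x,a_j\rangle\ge V^*-\epsilon$ for every best response $j$ to $x$.

### 2.1 Regret Rates of the Follower

**Definition 2.1.** Let $r(t)=ct^\alpha$ with $c\ge1$ and $\alpha\in[1/2,1)$. The follower *has rate $r$* if

$$\sum_{t'\le t}\langle x_{t'},b_l-By_{t'}\rangle\le r(t)\quad\text{for all }t\text{ and all columns }l. \tag{1}$$

Our upper bounds hold on every trajectory satisfying (1), even if the follower sees $x_t$ before moving.

Sampled play is also covered. Suppose the players draw pure actions simultaneously and the follower's realized regret is at most $r(t)$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$, (1) holds up to time $T$ for the realized follower actions, with $c$ increased by $\sqrt{2\log(nT^2)}$.

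**Limitations.** Each term of (1) is at least $-1$. On an interval that starts after time $t_0$, we therefore know only that

$$\sum_{t=t_0+1}^{t_0+H}\langle x_t,b_l-By_t\rangle\le r(t_0+H)+t_0. \tag{2}$$

A query of accuracy $\epsilon$ based on (2) multiplies the elapsed time by about $1/\epsilon$. Even $2\times2$ games with real payoffs need $Q=\Omega(\log(1/\epsilon))$ queries, since a query reveals one bit about an unknown threshold. The bound $\mathrm{poly}(1/\epsilon)^Q$ is thus at best quasi-polynomial.

## 3. Indifference Search Method

### 3.1 Elements of Best-Response Geometry

We use the standard labeling of bimatrix games (von Stengel, 2002). The *labels* are the $m$ rows and the $n$ columns, viewed as disjoint sets. Their *slacks* at $x\in\Delta_m$ are

$$s_i(x)=x_i\ \text{ for a row } i,\qquad s_j(x)=\phi(x)-\langle x,b_j\rangle\ \text{ for a column } j.$$

Each slack lies in $[0,1]$ and is $1$-Lipschitz in $\|\cdot\|_1$. Let $L(x)$ be the set of labels with zero slack. The *margin* $\sigma(B)$ is the minimum over $x$ of the $(m+1)$-st smallest slack. It is continuous in $B$. It is positive exactly when $B$ is *nondegenerate*, meaning that no $x$ has more best responses than nonzero coordinates.

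For nondegenerate $B$, a *vertex* is a point $v$ with $|L(v)|=m$. Its value is $u(v)=\max\langle v,a_j\rangle$ over the columns $j\in L(v)$, and $V^*=\max_v u(v)$.

Fix a column $j\in L(v)$. For each $p\in L(v)\setminus\{j\}$, exactly one other vertex $v^p$ carries all the labels in $L(v)\setminus\{p\}$. Appendix A verifies these facts. Define

$$o(v,j)=\frac1m\Big(v+\sum_{p\in L(v)\setminus\{j\}}v^p\Big).$$

Hats denote the same objects for an estimate $\hat B$.

### 3.2 Multi-level Indifference Search

MIS first builds a coarse picture of the best-response regions, and then refines each promising vertex. Given an integer $N$, let $h$ be the largest integer with $(4nh)^{(mh+1)^m}\le N^{1/4}$, and set

$$\delta=1/h,\qquad \rho=\sqrt\delta,\qquad M=\lfloor N^{1/4}\rfloor .$$

If a step below is undefined, the leader plays arbitrarily. This does not occur under the assumptions of Section 4.

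**Algorithm 1: MIS.** The inputs are integers $N$ and $\lambda\ge2$.

1. *Survey.* List the points $z_1,z_2,\dots$ of $\Delta_m$ whose coordinates are multiples of $1/(mh)$. In turn, play $z_i$ until time $M(4nh)^{i-1}$. Let $j_i$ be the column that receives the most mass during this level.
2. *Fit.* Choose $\hat B\in[0,1]^{m\times n}$ to maximize $\sigma(\hat B)$ subject to $\hat s_{j_i}(z_i)\le\delta$ for all $i$. The *candidates* are the vertices of $\hat B$ whose value is within $\rho$ of the largest.
3. *Refine.* Run Algorithm 2 on the $q$-th candidate for $N\lambda^{q-1}$ rounds, obtaining $\bar x_q$.
4. *Select.* Maximize $\langle\bar x_q,a_j\rangle$ over candidates $q$ and their column labels $j$. Let $\hat v,\bar x,j$ be the maximizing candidate, point and column. Set $x(\gamma)=(1-\gamma)\bar x+\gamma\,\hat o(\hat v,j)$.
5. *Commit.* To identify a commitment, output $x(\epsilon/2)$. To minimize regret, play $x_t=x(W_{t-1}/T)$ until time $T$. Here $W_t$ is the total mass placed on columns other than $j$ from the start of this step through round $t$.

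**Algorithm 2: Indifference search.** The inputs are a vertex $\hat v$ and a length $H$.

1. Let $J$ be the set of column labels of $\hat v$. Fix $j\in J$ and let $J'=J\setminus\{j\}$. Put $w_j=\hat v$, and $w_l=\hat v^{\,l}$ for $l\in J'$.
2. Let $\mathcal K$ be the convex set of arrays $D=(d_l)_{l\in J'}$ with $d_l\in[-1,1]^m$ and
$$|\langle d_l,w_{l'}\rangle|\le\rho\,\langle d_l,w_l\rangle\quad\text{for all } l'\in J\setminus\{l\}.$$
Start from $D_1=0$.
3. For $t=1,\dots,H$, play a point $x_t$ in the affine hull of $\{w_l\}_{l\in J}$ such that
$$\|x_t-\hat v\|_1\le4m\rho,\qquad\langle d_{t,l},x_t\rangle=0\ \text{ for all } l\in J'. \tag{3}$$
Observe $y_t$ and update by Euclidean projection:
$$G_t=\Big(\big(\tfrac{y_t(J)}{|J|}-y_t(l)\big)x_t\Big)_{l\in J'},\qquad D_{t+1}=\Pi_{\mathcal K}\Big(D_t+\tfrac m{\sqrt H}G_t\Big).$$
4. Return the average $\bar x$ of $x_1,\dots,x_H$.

The vector $d_{t,l}$ is a guess for $b_j-b_l$, and the leader plays where the guessed follower is indifferent among $J$. The guesses need not converge. The gradient updates only prevent the real follower from earning much more than the uniform mixture over $J$ would earn. By (2), the follower also earns almost as much as its best fixed action. Both can hold only if every action in $J$ is nearly a best response to $\bar x$.

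## 4. Non-asymptotic Convergence Analysis

We state the assumptions, analyze the survey and the indifference search, and then combine the two. All proofs are in the appendix.

### 4.1 Assumptions and Propositions

Throughout this section the follower has rate $r$ and the following two assumptions hold.

**Assumption 4.1.** The game belongs to the class $\mathcal G(\sigma,\tau,k)$, where $\sigma,\tau\in(0,1]$. This means that $\sigma(B)\ge\sigma$ and at most $k$ vertices have $u(v)>V^*-\tau$.

Every nondegenerate game lies in such a class. Lebesgue-almost every game lies in one with $k=1$ (Appendix A).

**Assumption 4.2.** $N\ge N_0$, where $N_0$ is the least integer such that every $N\ge N_0$ satisfies

$$\rho\le\min\Big\{\frac{\sigma^3}{28m^2},\frac\tau3\Big\},\qquad \frac{r(M)}M\le\frac1{4nh}. \tag{4}$$

Since $h\to\infty$ and $h\le\log_2N$, the number $N_0$ is finite. It depends only on $m,n,\sigma,\tau,c,\alpha$.

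**Proposition 4.3.** Let $L$ be a set of $m$ labels, let $x\in\Delta_m$, and let $S=\sum_{p\in L}s_p(x)$.

1. If $S<\sigma$, then $L=L(v)$ for some vertex $v$.
2. If $L=L(v)$, then $\|x-v\|_1\le2S/\sigma$.
3. For every vertex $v$, column $j\in L(v)$ and column $l\ne j$, we have $\langle o(v,j),b_j-b_l\rangle\ge\sigma/m$.

### 4.2 Accuracy of the Survey

**Theorem 4.4.** The survey takes at most $\sqrt N$ rounds, and $\sigma(\hat B)\ge\sigma$. There is a label-preserving bijection $v\mapsto\hat v$ between the vertices of $B$ and those of $\hat B$, with

$$\|\hat v-v\|_1\le\omega:=\rho\sigma/2 .$$

There are at most $k$ candidates, and one of them corresponds to an optimal vertex.

### 4.3 Convergence of the Indifference Search

**Theorem 4.5.** Run Algorithm 2 on $\hat v$ for $H$ rounds, starting after time $t_0$. Let $E=r(t_0+H)+t_0+m\sqrt H$. Points satisfying (3) exist and belong to $\Delta_m$. Moreover,

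$$\|\bar x-v\|_1\le\frac{2mE}{\sigma H},\qquad \sum_{t=1}^H\langle x_t,By_t-b_l\rangle\le2mE\quad\text{for all }l\in J.$$

**Remark.** The first bound pays for the elapsed time $t_0$ once, whereas query simulation pays for it at every query. The second bound shows that the follower gains little negative regret with which to resist the eventual commitment.

### 4.4 Regret and Round Complexity

**Theorem 4.6 (Regret).** Let $k=1$. MIS with $N=\lfloor T^{2/3}\rfloor$ and $\lambda=2$ satisfies

$$\mathrm{Reg}_T\le4\sqrt{\frac{m\,T\,r(T)}{\sigma}}+O\Big(\frac{c\,m^3}{\sigma^2}\,T^{(1+2\alpha)/3}\Big),$$

with an absolute implied constant. The algorithm uses only $A$ and $T$.

For $\alpha=1/2$ the bound is $4\sqrt{cm/\sigma}\,T^{3/4}+O(T^{2/3})$. The cost of learning $B$ appears only in the lower-order term.

**Theorem 4.7 (Round complexity).** For $\epsilon\in(0,1)$, take

$$N=\max\Big\{N_0,\Big\lceil\Big(\frac{50cm^3}{\sigma^2\epsilon}\Big)^{\frac1{1-\alpha}}\Big\rceil\Big\},\qquad\lambda=\Big\lceil\frac{40m^2}{\sigma^2\epsilon}\Big\rceil .$$

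Then MIS outputs an $\epsilon$-optimal commitment within

$$2N\lambda^{k-1}=O\big(\epsilon^{-\frac1{1-\alpha}-(k-1)}\big)$$

rounds.

**Remark (calibration).** Best responding to calibrated forecasts gives regret bounded by a constant times the cumulative $\ell_1$ calibration error (Foster & Vohra, 1997). The theorems therefore also cover followers that are calibrated at a polynomial rate at every time, without the adaptive calibration used by Haghtalab et al. (2023).

**Remark (warm start).** Suppose the leader is given $\hat B\in[0,1]^{m\times n}$ within $\delta$ of $B$ entrywise, where $\rho=\sqrt\delta$ satisfies the first condition of (4) with $\sigma/2$ in place of $\sigma$. Then $\sigma(\hat B)\ge\sigma/2$ and property (6) in Appendix B holds, so the survey can be skipped. For $k=1$ and fixed $\alpha$, the number of rounds is then polynomial in all parameters.

## 5. Lower Bounds

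The followers in this section are deterministic and choose $y_t$ before seeing $x_t$. They satisfy (1) against every sequence of leader strategies.

**Theorem 5.1 (Regret).** Let $B$ be nondegenerate. Suppose that a unique pair $(v^*,j^*)$ of a vertex and a best response attains $V^*$, and that $v^*$ is not a pure strategy. Let $g\in(0,1]$ be such that all other pairs have value at most $V^*-g$. There is a constant $c_1(n)$ with the following property. For $c\ge c_1(n)$ and all large $T$, some follower of rate $r$ forces

$$\mathrm{Reg}_T\ge\frac g9\sqrt{T\,r(T)}-\frac{3\,r(T)}{\sigma(B)}$$

on every leader, including one that knows $B$ and $r$.

Lin & Chen (2025) show that this rate is tight in the worst case. Theorem 5.1 gives the game-by-game statement that matches Theorem 4.6.

**Theorem 5.2 (Round complexity).** Let $k\ge1$, $m=n=k+1$, $c\ge24$ and $\epsilon\le1/48$. There are $k+1$ games in $\mathcal G(\frac1{12m},\frac13,k)$ with a common $A$, each with a follower of rate $r$, for which the following holds. If a leader outputs an $\epsilon$-optimal commitment after $T$ rounds with failure probability less than $1/(k+1)$ in each game, then

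$$T\ge\Big(\frac c{16\epsilon}\Big)^{\frac1{1-\alpha}}\Big(\frac1{16\epsilon}\Big)^{k-1}.$$

The exponent in Theorem 4.7 is thus optimal for every $k$ and $\alpha$.

## 6. Conclusions and Limitations

A leader can learn to commit at a polynomial rate without assuming that the follower forgets. In almost every game the accuracy exponent does not depend on the size of the game. When the optimal commitment is mixed, the regret matches that of a fully informed leader up to a game-dependent constant.

The burn-in $N_0$ is doubly exponential in $m$, and we do not claim that the fitting step is efficient. An exponential dependence on $m$ is necessary even for $k=1$ (end of Appendix E), but we do not determine the best dependence. We also do not treat degenerate games, an unknown horizon, or the optimal regret for $k>1$.

# Appendix

## A. Preliminaries

**Vertices.** Let $B$ be nondegenerate. Within the hyperplane $\sum_ix_i=1$, the polytope $P_j$ is defined by the inequalities $x_i\ge0$ and $\langle x,b_j-b_l\rangle\ge0$. There is one inequality for each label other than $j$. On $P_j$, each slack equals the left side of its inequality, so all slacks are affine there.

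An extreme point of $P_j$ has $m-1$ independent tight inequalities. It therefore has at least $m$ labels, hence exactly $m$, and it is the only point carrying them all. Conversely, suppose $x$ has $m$ labels, including column $j$. The points carrying these labels form a face of $P_j$. An extreme point of this face has the same labels, so it equals $x$. Thus the vertices are exactly the extreme points of the sets $P_j$.

Releasing one tight inequality $p$ at a vertex $v$ gives an edge of positive length, because all non-tight inequalities are strict at $v$. Its other endpoint is $v^p$, and $p\notin L(v^p)$. By the definition of the margin, **every slack at a vertex is either $0$ or at least $\sigma(B)$.**

**Proof of Proposition 4.3.** Choose $j$ with $x\in P_j$, and write $x$ as a convex combination of vertices of $P_j$. Each vertex $w$ with $L(w)\ne L$ has $\sum_{p\in L}s_p(w)\ge\sigma$. The slacks are affine on $P_j$, so these vertices have total weight at most $S/\sigma$. This proves part 1. It also proves part 2, since $\Delta_m$ has $\ell_1$-diameter $2$.

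For part 3, all $m$ points averaged in $o(v,j)$ lie in $P_j$. At least one has $s_l\ge\sigma$, namely $v$ if $l\notin L(v)$ and $v^l$ otherwise. ∎

**Genericity.** If $B$ is degenerate, some $x$ with support $I$ has a set $J$ of $|I|+1$ best responses. For $j\in J$, the square matrix $(B_{il}-B_{ij})_{i\in I,\,l\in J\setminus\{j\}}$ is then singular. This happens only on a null set of $B$.

For nondegenerate $B$ and distinct pairs $(v,j)\ne(v',j')$, the difference $\langle v,a_j\rangle-\langle v',a_{j'}\rangle$ is a nonzero linear function of $A$. Hence almost every game has a unique optimal pair.

**Online learning tools.** Projected gradient ascent $z_{t+1}=\Pi(z_t+\eta_tG_t)$ on a closed convex set satisfies, for each $z$ in that set (Zinkevich, 2003),

$$\langle G_t,z-z_t\rangle\le\frac{\|z_t-z\|^2-\|z_{t+1}-z\|^2}{2\eta_t}+\frac{\eta_t}2\|G_t\|^2. \tag{5}$$

We also use a result of Blum & Mansour (2007). There is a deterministic algorithm with outputs in $\Delta_n$ whose swap regret on gain vectors in $[-1,1]^n$ is at most $c_0\sqrt t$ for all $t$. The constant $c_0$ depends only on $n$.

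## B. Analysis of the Survey

**Proof of Theorem 4.4.** There are at most $(mh+1)^m$ grid points, so the survey ends by time $N^{1/4}\cdot N^{1/4}$.

*The observed labels are nearly correct.* Let level $i$ end at time $t_i$, with $t_0=0$. Then $t_{i-1}\le t_i/(4nh)$, and $r(t_i)\le t_i/(4nh)$ by (4). Column $j_i$ receives mass at least $t_i/(2n)$ during the level. Apply (2) with $l$ a best response to $z_i$ to get

$$\frac{t_i}{2n}\,s_{j_i}(z_i)\le r(t_i)+t_{i-1}\le\frac{t_i}{2nh}.$$

Hence $s_{j_i}(z_i)\le\delta$. So $B$ is feasible in the fitting step, and $\sigma(\hat B)\ge\sigma$. Every $x$ is within $\ell_1$-distance $\delta$ of the grid. It follows that

$$\text{every }x\in\Delta_m\text{ has a column }j\text{ with }s_j(x)\le2\delta\text{ and }\hat s_j(x)\le2\delta. \tag{6}$$

*The vertices correspond.* Let $v$ be a vertex of $B$ and let $j\in L(v)$ be a column. Put $\vartheta=3m\delta/\sigma\le1$ and $x=(1-\vartheta)v+\vartheta\,o(v,j)$. By Proposition 4.3(3), $s_l(x)\ge3\delta$ for every column $l\ne j$. The column supplied by (6) must therefore be $j$, and

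$$\hat s_j(v)\le2\delta+2\vartheta\le7m\delta/\sigma .$$

Row slacks do not depend on the matrix, so $\sum_{p\in L(v)}\hat s_p(v)\le7m^2\delta/\sigma<\sigma$. Proposition 4.3, applied to $\hat B$, gives a vertex $\hat v$ with the same labels and

$$\|\hat v-v\|_1\le14m^2\rho^2/\sigma^2\le\omega,$$

where the last step uses (4). Property (6) is symmetric in $B$ and $\hat B$, so this correspondence is a bijection. It preserves labels, and hence it maps $v^p$ to $\hat v^{\,p}$.

*The candidates.* We have $|\hat u(\hat v)-u(v)|\le\omega\le\rho/2$. Every optimal vertex therefore gives a candidate. Every candidate satisfies $u(v)\ge V^*-2\rho>V^*-\tau$, so there are at most $k$ of them. ∎

## C. Analysis of the Indifference Search

**Proof of Theorem 4.5.**

*Step 1: the true differences lie in $\mathcal K$.* Let $d_l^*=b_j-b_l$ and $D^*=(d^*_l)_{l\in J'}$. The function $\langle d_l^*,\cdot\rangle$ vanishes at $v$ and at $v^{l'}$ for $l'\in J'\setminus\{l\}$, because both $j$ and $l$ are labels there. At $v^l$ it is at least $\sigma$. By Theorem 4.4, for each $l'\in J\setminus\{l\}$,

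$$|\langle d^*_l,w_{l'}\rangle|\le\omega=\rho\sigma/2\le\rho(\sigma-\omega)\le\rho\langle d_l^*,w_l\rangle .$$

*Step 2: the strategies exist.* Fix $D\in\mathcal K$ and write $x=w_j+\sum_{l\in J'}\theta_l(w_l-w_j)$. Consider the equation $\langle d_l,x\rangle=0$.

- If $\langle d_l,w_l\rangle>0$, divide the equation by this number.
- Otherwise $d_l$ is orthogonal to every $w_{l'}$, so the equation always holds. Replace it by $\theta_l=0$.

The resulting system is $(I+F)\theta=f$, where $|F_{ll'}|\le2\rho$ and $|f_l|\le\rho$. Since $|J|\le m$ and $2m\rho\le1/2$, it has a solution with $\|\theta\|_\infty\le2\rho$. This solution satisfies (3).

Any point of the affine hull has coordinate sum one and vanishes on the row labels of $\hat v$, since every $w_l$ does. If it satisfies (3), its other coordinates are at least $\sigma-4m\rho>0$. So it lies in $\Delta_m$.

*Step 3: the follower cannot earn much more than the uniform mixture.* Let $\bar b=|J|^{-1}\sum_{l\in J}b_l$. For a column $l\notin J$, we have $\langle v,\bar b-b_l\rangle=s_l(v)\ge\sigma$. Also $\|x_t-v\|_1\le4m\rho+\omega\le\sigma$. Hence $\langle x_t,b_l-\bar b\rangle\le0$ for $l\notin J$, and

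$$\langle x_t,By_t-\bar b\rangle\le\sum_{l\in J}y_t(l)\langle x_t,b_l-\bar b\rangle=\sum_{l\in J'}\Big(\frac{y_t(J)}{|J|}-y_t(l)\Big)\langle x_t,d^*_l\rangle=\langle G_t,D^*\rangle .$$

By (3), $\langle G_t,D_t\rangle=0$ whatever $y_t$ is. We have $\|D^*\|\le m$. We also have $\|G_t\|\le1$, since centering the restriction of $y_t$ to $J$ does not increase its Euclidean norm. Summing (5) with $\eta_t=m/\sqrt H$ gives

$$\sum_{t=1}^H\langle x_t,By_t\rangle\le H\langle\bar x,\bar b\rangle+m\sqrt H. \tag{7}$$

*Step 4: conclusion.* By (2), the left side of (7) is at least $H\phi(\bar x)-r(t_0+H)-t_0$. Therefore

$$\frac1{|J|}\sum_{l\in J}s_l(\bar x)=\phi(\bar x)-\langle\bar x,\bar b\rangle\le\frac EH .$$

The row labels of $v$ have zero slack at $\bar x$, so $\sum_{p\in L(v)}s_p(\bar x)\le mE/H$. Proposition 4.3(2) gives the first claim. For $l\in J$, inequality (7) gives

$$\sum_{t=1}^H\langle x_t,By_t-b_l\rangle\le Hs_l(\bar x)+m\sqrt H\le2mE. \qquad∎$$

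## D. Proofs of Theorems 4.6 and 4.7

**Common estimates.** Let $H_q=N\lambda^{q-1}$. Run $q$ ends by time $\sqrt N+\sum_{q'\le q}H_{q'}\le2H_q$. The first run starts by time $\sqrt N$, and run $q>1$ starts by time $2H_q/\lambda$.

We have $r(2H)\le2r(H)$ and $\sqrt H\le r(H)$, and $r(H)/H$ is decreasing. Hence in run $q$,

$$\frac{E}{H_q}\le(m+3)\frac{r(N)}N+\frac2\lambda\mathbf 1\{q>1\}.$$

Since $m+3\le5m/2$, Theorem 4.5 shows that each $\bar x_q$ is within $\ell_1$-distance

$$\beta:=\frac{5m^2}{\sigma}\frac{r(N)}N+\frac{4m}{\sigma\lambda}\mathbf 1\{k>1\}$$

of its vertex.

One candidate corresponds to an optimal vertex, so the selected pair has $\langle\bar x,a_j\rangle\ge V^*-\beta$. The selected column is a best response at the selected vertex, so $\langle\bar x,b_j-b_l\rangle\ge-\beta$ for all $l$. By Proposition 4.3(3) and Theorem 4.4,

$$\langle\hat o(\hat v,j),b_j-b_l\rangle\ge\sigma/m-\omega\ge\sigma/(2m)\quad\text{for } l\ne j.$$

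Thus, for all $\gamma\in[0,1]$ and $l\ne j$,

$$\langle x(\gamma),a_j\rangle\ge V^*-\beta-\gamma,\qquad\langle x(\gamma),b_j-b_l\rangle\ge\frac{\gamma\sigma}{2m}-\beta. \tag{8}$$

**Proof of Theorem 4.6.** There is one run, and it has $E\le\frac52m\,r(N)$. By Theorems 4.4 and 4.5, the sum of $\langle x_t,By_t-b_j\rangle$ over the rounds before the commit step is at most $\sqrt N+2mE\le6m^2r(N)$. By (1), the commit rounds therefore satisfy

$$\sum_t\langle x_t,b_j-By_t\rangle\le S:=r(T)+6m^2r(N).$$

On these rounds let $\xi_t=1-y_t(j)$ and $W=\sum_t\xi_t$. Then

$$\sum_t\xi_tW_{t-1}=\tfrac12\Big(W^2-\sum_t\xi_t^2\Big)\ge\tfrac12(W^2-W).$$

The second part of (8) gives

$$S\ge\sum_t\xi_t\Big(\frac{\sigma W_{t-1}}{2mT}-\beta\Big)\ge\frac{\sigma(W^2-W)}{4mT}-\beta W .$$

Solving this quadratic inequality yields $W\le1+4m\beta T/\sigma+2\sqrt{mTS/\sigma}$.

By the first part of (8), the leader earns at least $V^*-\beta-W/T-\xi_t$ in commit round $t$. At most $2N$ rounds precede the commit step, so

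$$\mathrm{Reg}_T\le2N+\beta T+2W\le4\sqrt{\frac{mT\,r(T)}\sigma}+2N+2+\frac{9m\beta T}\sigma+4\sqrt{\frac{6m^3T\,r(N)}\sigma}.$$

Substitute $N=\lfloor T^{2/3}\rfloor$. The nonconstant terms after the first have exponents $2/3$, $(1+2\alpha)/3$ and $1/2+\alpha/3$ in $T$. For $\alpha\ge1/2$, the second exponent is the largest. ∎

**Proof of Theorem 4.7.** The choices of $N$ and $\lambda$ give $\beta\le\epsilon\sigma/(5m)$. By (8) with $\gamma=\epsilon/2$, column $j$ is the unique best response to the output, and the leader's payoff is at least $V^*-\epsilon$. The last run ends by time $2N\lambda^{k-1}$. ∎

## E. Proofs of the Lower Bounds

**Proof of Theorem 5.1.** Write $\sigma=\sigma(B)$. Since $v^*$ is a vertex and is not pure, it has a second best response $l^*\ne j^*$. For all $x\in\Delta_m$ and $l\ne j^*$,

$$\langle x,a_l\rangle\le V^*-g+\tfrac2\sigma s_l(x),\qquad\langle x,a_{j^*}\rangle\le V^*-g\,s_{l^*}(x)+\tfrac2\sigma s_{j^*}(x). \tag{9}$$

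Both sides are affine on each $P_j$, so it suffices to check (9) at vertices. If the last slack in an inequality is nonzero, its right side is at least $1$. Otherwise the inequality follows from the definition of $g$ and from $s_{l^*}(v^*)=0$.

*The follower.* Set $c_1=4c_0+2$ and $\gamma=\sqrt{r(T)/(8T)}$. Take $T\ge6$ large enough that $\gamma\le1/12$. The follower runs a fresh copy of the Blum–Mansour algorithm in each of three stages.

1. For the first $\lceil T/2\rceil$ rounds, it uses the payoffs $B$.
2. It then uses $B$ with $\gamma$ subtracted from every entry of column $j^*$. This stage ends once the mass $W$ that it has placed on other columns during the stage reaches $\gamma T$.
3. It uses $B$ in any remaining rounds.

Measured under $B$, the swap regret of stage 2 increases by at most $\gamma W\le r(T)/8+1$. For $t\ge T/2$ this is at most $r(t)/4+1$. So, at every time $t$, the swap regrets of the stages sum to at most

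$$3c_0\sqrt t+r(t)/4+1\le r(t).$$

In particular, the follower has rate $r$.

*The leader's payoff.* For each stage and column $l$, let $\mu=\sum_ty_t(l)$. When $\mu>0$, let $x=\mu^{-1}\sum_ty_t(l)x_t$. The leader's total payoff is the sum of the terms $\mu\langle x,a_l\rangle$. The sum of the terms $\mu s_l(x)$ is the sum of the stages' swap regrets, so it is at most $r(T)$.

Now let $\mu$ and $x$ refer to column $j^*$ in stage 2. Summing (9) gives

$$\mathrm{Reg}_T\ge gW+g\,\mu s_{l^*}(x)-2r(T)/\sigma .$$

If $W<\gamma T$, stage 2 lasts until time $T$ and $\mu\ge T/3$. The swap from $j^*$ to $l^*$ under the perturbed payoffs then gives

$$\mu s_{l^*}(x)\ge\mu\langle x,b_{j^*}-b_{l^*}\rangle\ge\gamma\mu-c_0\sqrt T .$$

So, whether or not $W<\gamma T$, we have $\mathrm{Reg}_T\ge g\gamma T/3-3r(T)/\sigma$. Finally, $\gamma T/3\ge\sqrt{Tr(T)}/9$. ∎

**Proof of Theorem 5.2.**

*The games.* Index rows and columns by $0,\dots,k$, and let $\zeta=4\epsilon\le1/12$. Let $e_l$ denote the standard basis vectors.

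- The leader's payoffs are $a_0=0$ and $a_l=e_0$ for $l\ge1$.
- The matrix $B^0$ has $b_0=\frac23\mathbf 1$ and $b_l=e_l$ for $l\ge1$.
- For $1\le i\le k$, the matrix $B^i$ is $B^0$ with column $i$ replaced by $e_i+\zeta(\mathbf 1-e_i)$.

Call a slack *small* if it is below $1/(12m)$. In each game, a column $l\ge1$ with small slack has $x_l>\frac23-\zeta-\frac1{24}>\frac12$. There is at most one such column. So $m+1$ small slacks would have to consist of column $0$, one column $l\ge1$, and all rows other than $l$. But then $x_l>11/12$, and column $0$ has slack at least $1/4$. Hence the margin is at least $1/(12m)$.

A vertex of positive value must have support $\{0,l\}$ and best responses $\{0,l\}$. There is one for each $l\ge1$, and its value is at least $1/3$. All the games therefore lie in $\mathcal G(\frac1{12m},\frac13,k)$.

Under $B^0$ we have $V^*=1/3$. An $\epsilon$-optimal $x$ then has $x_l\ge2/3$ for some $l\ge1$, and so $x_0\le1/3$. Under $B^i$ we have $V^*=\frac1{3(1-\zeta)}>\frac13+\epsilon$. Thus no output is correct for both $B^0$ and $B^i$.

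*The followers.* Follower $F^0$ runs projected gradient ascent on $\Delta_n$ for $B^0$, with $\eta_t=1/\sqrt{2t}$. In all the games the gain vectors have squared norm at most $2$. The squared diameter of $\Delta_n$ is $2$. By (5), the regret of $F^0$ on any interval ending at time $t$ is at most $2\sqrt{2t}\le3\sqrt t$.

Follower $F^i$ copies $F^0$ through the first time $T_i$ at which its regret under $B^i$ exceeds $r(T_i)/2$. It then starts a fresh gradient ascent for $B^i$. Its regret at time $t$ is at most $r(t)/2+1+3\sqrt t\le r(t)$.

*Detection times.* By a union bound, some value of the leader's random seed gives a correct output in all $k+1$ games. Fix this seed and consider the play against $F^0$, which determines all the times $T_i$. We must have $T_i\le T$ for every $i$. Otherwise the transcript and output under $B^i$ would equal those under $B^0$.

Since $B^i\ge B^0$ entrywise, the regret under $B^i$ against a column $l\ne i$ is at most $3\sqrt t\le r(t)/2$. So at time $T_i$ the regret against column $i$ exceeds $r(T_i)/2$.

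Let $\bar x_t$ be the leader's average strategy through time $t$, and fix $0\le t\le T_i$. Compare $F^0$ with column $0$ on the first $t$ rounds, and with column $i$ on rounds $t+1,\dots,T_i$. This gives

$$\frac{r(T_i)}2<\zeta T_i+6\sqrt{T_i}+t\Big(\bar x_t(i)-\frac23\Big),$$

where the last term is zero if $t=0$. Since $6\sqrt{T_i}\le r(T_i)/4$,

$$\zeta T_i>\frac{r(T_i)}4+t\Big(\frac23-\bar x_t(i)\Big). \tag{10}$$

We apply (10) with three choices of $t$.

- With $t=0$, it gives $T_i\ge(c/(4\zeta))^{1/(1-\alpha)}$.
- With $t=T_i$, it gives $\bar x_{T_i}(i)>\frac23-\zeta$.
- Suppose $i'\ne i$ and $T_{i'}\le T_i$. By the previous item, $\bar x_{T_{i'}}(i)<\frac13+\zeta$. With $t=T_{i'}$, (10) gives $\zeta T_i>(\frac13-\zeta)T_{i'}\ge T_{i'}/4$.

When the $k$ times are sorted, each is therefore at least $1/(4\zeta)=1/(16\epsilon)$ times the previous one. The largest is at most $T$, which proves the theorem. ∎

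**Exponential dependence on $m$ for one nearly optimal vertex.** Take $\epsilon=1/48$ and keep only the games $B^1,\dots,B^{m-1}$. Each lies in $\mathcal G(\frac1{12m},\frac1{36},1)$. A correct output for $B^i$ has $x_i>1/2$, so no output is correct for two of these games. For a leader with failure probability below $1/m$ in each game, some seed is correct in all of them. With that seed, all but at most one of the times $T_i$ are at most $T$. Consecutive times differ by a factor of at least $3$, so $T\ge3^{m-3}$.
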